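# Cramming with Unboundedly Many Leitner Decks: A Sharp Square-Root Law and the Value of Knowing the Exam Date

Claude

*Autonomous unpublished manuscript*

## Abstract

A student preparing for an exam must divide a limited number of flashcard views between new and old items. Reddy, Labutov, Banerjee and Joachims modeled this trade-off as the *Leitner Queue Network*. They optimized static schedules under a heuristic approximation and left cramming open. We study their network without the approximation, with unboundedly many decks, Poisson review opportunities at rate $U$, and a common item difficulty $\theta$. We score a schedule by the expected number of items recalled at time $T$. For fixed $U$ and $\theta$, we prove that the best score over all adaptive schedules is
$$U\sqrt{\frac{(1-e^{-2})\,T}{2\theta}}-\Theta(T^{1/8}),$$
whereas static schedules score $O(\log T)$. We also prove that the best schedules that do not know the exam date lose a factor between $2.005$ and $2.052$, asymptotically and in the worst case over dates.

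## 1. Introduction

Flashcards are often studied with a test in mind. What matters then is how much the learner remembers at one moment. Every item, however well practiced, continues to fade until that moment arrives.

The Leitner Queue Network [1] gives a precise setting for this problem. An item in deck $k$, last seen $d$ time units ago, is recalled with probability $e^{-\theta d/k}$. A recall promotes it by one deck, and a failure demotes it by one. Reddy et al. chose this memory model using flashcard logs. They then optimized the rate at which items leave a final deck, restricting attention to static schedules and replacing actual delays by a mean-recall approximation. Their open questions include transient control and cramming.

We ask how much any schedule can achieve in this model by a given date. As in the experiment of [1], the number of decks is unbounded. Our objective differs from theirs. They count an item as mastered once it passes a fixed deck, while we credit each item with its recall probability on the day of the exam.

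### 1.1 Related Work

Novikoff, Kleinberg and Strogatz [2] formalized both lifelong learning and cramming through deterministic constraints on the gaps between reviews. In their slow flashcard schedule, Lewis and Li [3] proved that the $n$th card first appears after $\Theta(n^2)$ steps. Nishimura [4] studied probabilistic and continuous versions of that schedule. Square-root growth is thus familiar for particular schedules with linearly growing gaps. Our concern is the optimum over all adaptive schedules when reviews can fail.

Tabibian et al. [5] derive review intensities by stochastic control, with a penalty on reviewing in place of a shared supply of review times. Hunziker et al. [6] prove approximation guarantees for greedy teaching, with applications to half-life regression. Nioche et al. [7] evaluate planning methods by simulation and experiment. We know of no earlier determination of the optimal exam score in the model of [1].

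Our upper bounds put a price on each review, following the Lagrangian relaxation used for restless bandits by Whittle [8]. The second-order bound adds a newsvendor argument: stock must be prepared before demand is known.

### 1.2 Our Contributions

All results concern the model just described, with $U$ and $\theta$ fixed in asymptotic statements.

1. *A limit on static schedules.* The schedule class of [1] scores $O(\log T)$, even when tuned to $T$ (Section 2).
2. *Optimal cramming.* We find the leading constant of the optimal score and the exact order of the next term. The upper bound allows any review order. The matching schedule obeys the first-in-first-out (FIFO) discipline of [1] (Section 3).
3. *The value of knowing the date.* Every fixed policy scores less than half the optimum at arbitrarily late dates. One FIFO policy is within a factor $2.052$ of the optimum at all sufficiently late dates (Section 4).

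## 2. A Stochastic Model for Exam Preparation

### 2.1 The Network and the Score

Review opportunities, or *slots*, form a Poisson process of rate $U>0$. The network starts empty, and there is an unlimited supply of items of difficulty $\theta>0$. At each slot the scheduler introduces a new item into deck 1, reviews an item, or idles. Introductions and reviews are both called *exposures*.

An item reviewed in deck $k$, a time $d$ after its last exposure, moves to deck $k+1$ with probability $e^{-\theta d/k}$. Otherwise it moves to deck $\max(k-1,1)$.

A *policy* may use the whole history and private randomness, but not future slot times. It is *FIFO* if each reviewed item is the least recently exposed item in its deck.

If item $i$ has deck $k_i(t)$ and delay $d_i(t)$ at time $t$, define
$$R(t)=\sum_i e^{-\theta d_i(t)/k_i(t)},\qquad V(T)=\sup_{\text{policies}}\mathbb E R(T).$$
Thus $\mathbb ER(T)$ is the expected score on an instantaneous test of all items.

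**In all proofs we rescale time so that $\theta=1$.** This replaces $U$ by $U/\theta$ and $T$ by $\theta T$. Implicit constants may depend on $U$ and $\theta$.

Let $\Gamma_j$ denote a sum of $j$ slot gaps. Suppose an exposure leaves an item in deck $k$. Conditionally on the history up to then, Jensen's inequality gives
$$\mathbb P[\text{its next review is within $j$ slots and fails}]\le 1-\mathbb Ee^{-\Gamma_j/k}\le 1-e^{-j/(Uk)}.\tag{1}$$

### 2.2 Static Schedules

A *static schedule* [1] introduces items at Poisson rate $\lambda$ and serves deck $k$ at Poisson rate $\mu_k$, where $\lambda+\sum_k\mu_k\le U$. A slot assigned to an empty deck is unused.

**Proposition 1.** *Every static schedule satisfies*
$$\mathbb ER(T)\le 1+2^{\lceil 4U/\theta\rceil}\,\frac U\theta\,\lceil\log_2(2+UT)\rceil .$$

*Proof.* Put $J=\lceil4U\rceil$ and $K=\lceil\log_2(2+UT)\rceil$. Among the blocks of decks $(2^jK,2^{j+1}K]$ with $0\le j<J$, some block $(m,2m]$ has total service rate at most $1/4$. If one of its rates is zero, no item crosses it. Otherwise put $r_k=1/(k\mu_k)$. The AM–GM inequality gives $\prod_{k=m+1}^{2m}r_k\ge2^m$.

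An item entering deck $k$ waits at least until the next service of that deck. It is therefore recalled with conditional probability at most $1/(1+r_k)$. By the gambler's ruin formula, an item entering deck $m+1$ reaches $2m+1$ before $m$ with probability at most $2^{-m}$. So the expected number of items that cross the block by time $T$ is at most $UT2^{-K}\le1$.

The remaining items lie in decks at most $2m$, and their last exposures are distinct slots. Their expected contribution is at most $U\int_0^\infty e^{-d/(2m)}\,\mathrm dd=2mU\le2^JKU$. ∎

The constant is exponential in $U/\theta$, so the comparison with static schedules is an asymptotic one.

## 3. Cramming for a Known Date

**Theorem 1.** *Let $c=\sqrt{(1-e^{-2})/2}=0.6575\ldots$. For every $T>0$, we have $V(T)\le cU\sqrt{T/\theta}$. For fixed $U,\theta$ and $T\to\infty$,*
$$V(T)=cU\sqrt{T/\theta}-\Theta(T^{1/8}).$$
*The same holds if the supremum is restricted to FIFO policies.*

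Section 3.1 proves the first bound. Sections 3.2 and 3.3 show that the deficit is at most, and at least, of order $T^{1/8}$.

### 3.1 Pricing the Slots

For $x\ge0$, define the nonnegative, nonincreasing function
$$g(x)=\sup_{z>0}\,(e^{-x/z}-z).$$
Since $e^{-x/z}\le z/(ex)$, it vanishes for $x\ge1/e$. For $0<x\le1/e$, let $y=y(x)\in(0,1]$ solve $y^2e^{-y}=x$, and set $y(0)=0$. Differentiation shows that the supremum is attained at $z=ye^{-y}$, where $x/z=y$. Hence $g(x)=(1-y)e^{-y}$.

Put $G=(1-e^{-2})/8$. Substituting $\mathrm dx=y(2-y)e^{-y}\,\mathrm dy$ gives
$$\int_0^{1/e}ye^{-y}\,\mathrm dx=G,\qquad\int_0^{1/e}e^{-y}\,\mathrm dx=2G,\qquad\int_0^\infty g\,\mathrm dx=G.\tag{2}$$

Set
$$\eta=\sqrt{G/T},\qquad B=\eta UT+UG/\eta=2UG/\eta=cU\sqrt T .$$
Give a slot at time $t\le T$ the *position* $x=\eta(T-t)$, and give an item in deck $k$ the *height* $z=\eta k$. A slot is *final* if it is the last exposure of some item before $T$.

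Let $x_i$ be the position of the final slot of item $i$, and let $z_i$ be its height at time $T$. Define
$$\ell(x,z)=g(x)+z-e^{-x/z}\ge0,\qquad \Lambda=\sum_{\text{nonfinal slots}}g(x)+\sum_i\ell(x_i,z_i).$$
Different items have different final slots, so
$$R(T)=\sum_ie^{-x_i/z_i}=\sum_iz_i+\sum_{\text{all slots}}g(x)-\Lambda .$$

An item's deck is at most its number of exposures. Hence $\mathbb E\sum_iz_i\le\eta UT$. By (2), the sum over all slots has mean at most $UG/\eta$. Therefore every policy satisfies
$$\mathbb ER(T)\le B-\mathbb E\Lambda\le B.\tag{3}$$

### 3.2 The Drill-and-Refresh Schedule

Let $T$ be large, and put $L=1/(e\eta)$, $N=UL$ and $J=\lceil2N\rceil$. All three have order $\sqrt T$. For $1\le j\le J$, define
$$m_j=\mathbb E(L-\Gamma_j)_+,\qquad y_j=y(\eta m_j),\qquad k_j=y_je^{-y_j}/\eta .$$
Then $m_j/k_j=y_j$, and $k_j$ decreases in $j$. Set
$$K_j=\lceil(1-\varepsilon)k_j\rceil+1,\qquad\varepsilon=AT^{-3/8},$$
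where $A$ is a large constant. The schedule has two phases.

- **Drill.** For $j=1,\dots,J$, introduce item $j$ and review it in consecutive slots until it reaches deck $K_j$. Then idle until time $T-L$. If drilling is unfinished at that time, give up.
- **Refresh.** Use the $j$th slot after $T-L$ to review item $j$, for $j\le J$.

This policy is FIFO. While item $j$ is drilled, all earlier items are in decks at least $K_j$, so it is alone in its deck. When it is refreshed, it is the least recently exposed item in the network.

**The targets.** Let $\bar y_j=y\big(\eta(L-j/U)_+\big)$ and $D_j=|\Gamma_j-j/U|$. Considering $j\le N$ and $j>N$ separately gives
$$0\le m_j-(L-j/U)_+\le\mathbb E\big(D_j-|j-N|/U\big)_+=O\!\left(\frac{\sqrt N}{(1+|j-N|/\sqrt N)^{3}}\right).$$
The last step uses $\mathbb ED_j^4=O(N^2)$ and $(D-a)_+\le\min(D,D^4/a^3)$.

Since $\mathrm dx/\mathrm dy\ge y/e$, we have $|y(x)-y(x')|\le\sqrt{2e|x-x'|}$. It follows that
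$$\sum_j|y_j-\bar y_j|=O(\sqrt\eta\,N^{3/4})=O(T^{1/8}).$$
The functions $ye^{-y}$ and $1-e^{-y}$ are increasing and 1-Lipschitz on $[0,1]$. Comparing their sums at the points $\bar y_j$ with the integrals in (2), we obtain
$$\sum_jk_j\le UT+O(T^{5/8}),\qquad\sum_j(1-e^{-y_j})\le N-B+O(T^{1/8}).\tag{4}$$
Choose $A$ so that $\sum_jK_j\le UT-4T^{5/8}$ for all large $T$.

**Drilling finishes in time.** For this estimate, let drilling run to completion regardless of the deadline. If item $j$ fails $F_j$ times, it uses at most $K_j+2F_j$ slots. The $F_j$ are independent.

A drill review in deck $k$ succeeds with probability $Uk/(Uk+1)$. The expected number $f_k$ of failures in passing from deck $k$ to deck $k+1$ therefore satisfies
$$f_k=\frac{1+f_{k-1}}{Uk},\qquad f_0=0.$$
Thus $f_k=O(1/k)$, and from any deck the expected number of remaining failures is $O(\log T)$. Applying the Markov property after each failure gives $\mathbb EF_j^2=O(\log^2T)$. By Chebyshev's inequality,
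$$\mathbb P\Big[\sum_jF_j>T^{5/8}\Big]=O(T^{-3/4}\log^2T).$$

A Chernoff bound shows that at least $UT-T^{5/8}$ slots precede $T-L$, except with probability $e^{-\Omega(T^{1/4})}$. So drilling finishes in time with probability $1-o(T^{-1/2})$.

**The score.** The slots after $T-L$ are independent of the first phase. Write their times as $T-L+\Gamma_j$, and let $P$ of them precede $T$. Whatever its outcome, the refresh leaves item $j$ in a deck at least $(1-\varepsilon)k_j$. If drilling finished, then
$$R(T)\ge\min(P,J)-\sum_{j\le J}\left[1-\exp\!\left(-\frac{(L-\Gamma_j)_+}{(1-\varepsilon)k_j}\right)\right].$$
We have $\mathbb E\min(P,J)=N-O(1)$. By Jensen's inequality, the $j$th bracket has mean at most
$$1-e^{-y_j/(1-\varepsilon)}\le1-e^{-y_j}+O(\varepsilon).$$
Since $\varepsilon J=O(T^{1/8})$, equation (4) yields $\mathbb ER(T)\ge B-O(T^{1/8})$.

### 3.3 The Cost of Uncertain Review Times

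We now show that every policy has $\mathbb E\Lambda=\Omega(T^{1/8})$. The idea is that items must be prepared before the number of last-minute slots is known. Both a surplus and a shortage are costly.

Put $h=\eta^{1/4}/30$. Take $T$ so large that $\eta\le h\le\min\{g(1/4),1/200\}$. Choosing $z=\sqrt x$ in the definition of $g$ gives $g(x)\ge1-2\sqrt x$. We use three estimates.

1. If $x\ge1/4$ and $2h\le z\le1/20$, then $\ell(x,z)\ge z-e^{-1/(4z)}\ge z/2\ge h$.
2. If $x\le10^{-4}$ and $z\ge1/40$, then $\ell(x,z)\ge z-2\sqrt x\ge h$.
3. If $\sqrt\eta\le x\le10^{-4}$ and $z\le3h$, then $z\le\sqrt x/10$. Hence $\ell(x,z)\ge1-2\sqrt x-e^{-10\sqrt x}\ge\sqrt x\ge h$.

At time $T-10^{-4}/\eta$, call an item a *reserve* if its latest exposure has position at least $1/4$ and its height lies in $[2h,1/20]$. Let $M$ be the number of reserves. Let $Z$ count the slots with positions in $[0,10^{-4}]$, and let $Z'$ count those in $[\sqrt\eta,10^{-4}]$. The pair $(Z,Z')$ is independent of $M$.

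At least $(M-Z)_+$ reserves are never exposed again. By estimate 1, each contributes at least $h$ to $\Lambda$.

At least $(Z'-M)_+$ of the slots counted by $Z'$ are not the final slot of a reserve. Each such slot falls into one of three cases.

- It is nonfinal. Its own term in $\Lambda$ is then at least $g(1/4)\ge h$.
- It is final, and the item's previous exposure has position below $1/4$. That earlier slot is nonfinal, and its term is at least $h$.
- It is final, and the item is either new or a nonreserve whose previous exposure has position at least $1/4$. One exposure changes height by at most $\eta$, so the item ends at height at most $3h$ or at least $1/40$. By estimates 2 and 3, its term is at least $h$.

No term of $\Lambda$ has been used more than twice. Therefore
$$\Lambda\ge\tfrac h2\big[(M-Z)_++(Z'-M)_+\big].$$

Put $m=\mathbb EZ=10^{-4}U/\eta$, so that $\mathbb EZ'=m-U\eta^{-1/2}$. Condition on $M$ and distinguish $M\ge m$ from $M<m$. In both cases the bracket has mean at least
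$$\min\{\mathbb E(m-Z)_+,\ \mathbb E(Z'-m)_+\}.$$
Both Poisson variables have standard deviation of order $\eta^{-1/2}$, so the central limit theorem makes this minimum $\Omega(\eta^{-1/2})$. Hence $\mathbb E\Lambda=\Omega(\eta^{-1/4})=\Omega(T^{1/8})$, uniformly over policies. With (3), this completes the proof of Theorem 1. ∎

### 3.4 Features of the Cramming Schedule

Drill-and-refresh uses about $1.12\sqrt{\theta T}$ decks, and its final pass lasts about $1.12\sqrt{T/\theta}$. The best-drilled items are refreshed first, because they must last longest.

The first bound in Theorem 1 also applies to short sessions. For the experimental parameters of [1], namely $U=0.1902$, $\theta=0.0077$ and $T=900$ seconds, it caps the expected score at $42.8$ items from about $171$ slots. In general the score per expected slot is at most $c/\sqrt{\theta T}$. Recalling a number of items proportional to the number of slots therefore requires $T=O(1/\theta)$.

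## 4. Studying for an Unknown Date

A learner who may be tested at any time must follow one policy for all dates. Define
$$\gamma=\sup_{\text{policies}}\ \liminf_{t\to\infty}\frac{\mathbb ER(t)}{U\sqrt{t/\theta}} .$$
By Theorem 1, the ratio $c/\gamma$ is the asymptotic worst-case price of not knowing the date.

**Theorem 2.** *For all $U,\theta>0$, with or without the FIFO restriction,*
$$0.3205<\frac1{\sqrt{24\ln(3/2)}}\le\gamma\le\frac1{3.05}<0.3279 .$$
*In particular, $2.005<c/\gamma<2.052$.*

So every policy is beaten, at arbitrarily late dates, by a crammer who had only a quarter of the study time.

### 4.1 An Upper Bound for Every Policy

We price a slot at time $t$ at $1/t$. An item just placed in deck $k$ at time $t$ is given the potential
$$\Phi(k,t)=\min\left\{\frac kt,\ \frac{0.095}{\sqrt t}+\frac{0.9\,k}t\right\}.$$
Write the smaller branch as $v/\sqrt t+ak/t$, and let $\kappa=k/\sqrt t$. Then $(v,a)=(0,1)$ for $\kappa\le0.95$, and $(v,a)=(0.095,0.9)$ otherwise. Put $b=3.05$.

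**Lemma 1.** *For $\kappa,y>0$ and $w=1-e^{-y}$, this choice of $(v,a)$ satisfies*
$$\frac{vy}2+a\kappa y+\frac{1-a+2aw}\kappa\ge bw .$$

*Proof.* Comparing power series gives $y\ge w/(1-w/2)\ge w$. On the first branch, the left side is at least $(\kappa+2/\kappa)w\ge3.055\,w$.

On the second branch, AM–GM bounds it below by $0.0475\,w+2\sqrt{0.9\,y\,(0.1+1.8w)}$. By Cauchy–Schwarz,
$$\frac{y(0.1+1.8w)}{w^2}\ge\frac{0.05}{w/2}+\frac{1.85}{1-w/2}\ge\big(\sqrt{0.05}+\sqrt{1.85}\big)^2>2.508 .$$
Finally, $0.0475+2\sqrt{0.9\cdot2.508}>3.05$. ∎

Fix $\varepsilon>0$ and let $b_\varepsilon=b(1+\varepsilon)^{-3/2}$. Shift the clock so that the empty network starts at a large time $t_0=t_0(\varepsilon)$. This does not change $\gamma$.

Suppose an exposure at time $t$ leaves an item in deck $k$, and its next review is at time $t'=t+ky$. Let $k'$ be the resulting deck and $w=1-e^{-y}$ the failure probability. We claim that
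$$b_\varepsilon\int_t^{t'}e^{-(u-t)/k}u^{-3/2}\,\mathrm du\le\frac1{t'}+\Phi(k,t)-\mathbb E\Phi(k',t'),\tag{5}$$
where the expectation is over the outcome of that review alone.

The left side is at most $b_\varepsilon kwt^{-3/2}$. On the right, bound $\Phi(k',t')$ above by the branch that is smaller at $(k,t)$. For $k\ge2$ we have $\mathbb Ek'=k+1-2w$, so the right side is at least
$$v\Big(\frac1{\sqrt t}-\frac1{\sqrt{t'}}\Big)+ak\Big(\frac1t-\frac1{t'}\Big)+\frac{1-a+2aw}{t'}.\tag{6}$$
There are three cases.

- If $k\ge2$ and $t'\le(1+\varepsilon)t$, then (6) is at least $(1+\varepsilon)^{-3/2}kt^{-3/2}$ times the left side of Lemma 1.
- If $k\ge2$ and $t'>(1+\varepsilon)t$, the middle term of (6) is at least $0.9k\varepsilon/((1+\varepsilon)t)$. This exceeds $bkt^{-3/2}$ when $t_0$ is large.
- If $k=1$, the first branch applies and $\mathbb Ek'=2-w$. The right side of (5) is at least $1/t-1/t'+w/t'\ge w/t\ge bwt^{-3/2}$.

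This proves (5).

Give every item a fictitious review at time $T$. Sum (5) over all intervals between exposures and take expectations. The potentials telescope, the final potentials are nonnegative, and an item introduced at time $t$ starts with potential at most $1/t$. Each real slot at time $t$ thus contributes at most $1/t$. The fictitious reviews contribute at most $UT/T$ in expectation. Hence
$$b_\varepsilon\int_{t_0}^T\frac{\mathbb ER(t)}{t^{3/2}}\,\mathrm dt\le U\ln(T/t_0)+U .$$
It follows that $\liminf\mathbb ER(t)/\sqrt t\le U/b_\varepsilon$. Letting $\varepsilon\to0$ gives $\gamma\le1/3.05$.

### 4.2 The Three-to-One Schedule

Choose $\alpha,\nu>0$ with
$$\alpha\nu<\tfrac12,\qquad\beta:=\frac{4\nu}{3U\alpha}<\ln\tfrac32 .$$
Number the slots $s=1,2,\dots$. An item is *low* at slot $s$ if its deck, before that slot, is below $\alpha\sqrt s$.

- If $4\nmid s$, review the least recently exposed item, if there is one.
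- If $4\mid s$, call the slot a *drill slot*. If some item is low, review the head of the lowest nonempty deck. Otherwise call the slot *clean*. At a clean slot, introduce an item if this keeps the item count at most $\nu\sqrt s$, and idle if not.

This policy is FIFO. Let $n(s)\le\nu\sqrt s$ be the item count after slot $s$. Any $\lceil4j/3\rceil$ consecutive slots include at least $j$ slots of the first kind, which gives the following property.

> **(P)** In any $\lceil4j/3\rceil$ consecutive slots, either every item is exposed, or $j$ distinct items present at the start are reviewed.

In particular, every item present after slot $s$ is reviewed within the next $\lceil4n(s)/3\rceil$ slots.

**Lemma 2.** *Let $p_k\in(0,1]$ tend to 1. There is an increasing function $H\ge0$, with bounded increments and $H(k)/k\to1$, such that a review in deck $k$ with success probability at least $p_k$ raises $H$ of the deck by at least 1 in expectation.*

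*Proof.* Set $u_0=0$, define $u_k$ by $p_ku_k-(1-p_k)u_{k-1}=1$, and let $H(k)=\sum_{i<k}u_i$. Since $(1-p_k)/p_k\to0$, the $u_k$ are bounded and tend to 1. ∎

We analyze the schedule in four steps.

**Step 1: an item that reaches the level $\alpha\sqrt s$ keeps up with it.** Consider an item that is not low at a large slot $s$. Let $s\le s_1<s_2<\cdots$ be its subsequent review slots, and let $X_i$ be its deck after slot $s_i$ minus $\alpha\sqrt{s_i}$.

By (P), the level rises by at most $2\alpha\nu/3+o(1)$ between reviews. This is at most $1/3-\delta$ for a fixed $\delta>0$. Hence $X_1\ge-2$ and $|X_{i+1}-X_i|\le2$. While $X_i\ge-s^{1/5}$, (1) shows that the next review succeeds with conditional probability at least $e^{-\beta-o(1)}\ge2/3$. The conditional drift of $X_i$ is then at least $\delta$.

By Hoeffding's lemma, $\exp\big(-\frac\delta4(X_i-\delta i/2)\big)$ is a supermartingale up to the first violation of
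$$X_i\ge\delta i/2-s^{1/5}.\tag{7}$$
The maximal inequality bounds the probability of any violation by $O(e^{-\delta s^{1/5}/4})$. There are at most $\nu\sqrt s$ items at slot $s$, so the Borel–Cantelli lemma applies. Almost surely, for all large $s$, every item not low at $s$ satisfies (7) for all $i$. Such an item:

- is low at only $O(s^{1/5})$ of its subsequent reviews;
- has deck at least $\alpha\sqrt{s'}-s^{1/5}-1$ at every slot $s'\ge s$.

**Step 2: there are infinitely many clean slots.** Fix $n$. While at most $n$ items are present, each is reviewed at least once in every $\lceil4n/3\rceil$ slots. Apply (1), Lemma 2 and the strong law for bounded martingale differences. Almost surely, if the count never exceeds $n$, every item's deck grows linearly in $s$, and eventually no item is low. Having finitely many clean slots would bound the count, so this has probability zero.

**Step 3: almost surely $n(s)\sim\nu\sqrt s$.** Call the newest item the *climber* as long as it has been low at every slot since its introduction. Take a clean slot beyond the threshold in Step 1. From then on, Step 1 applies to every item except the climber. Hence only $O(s^{7/10})=o(s)$ drill slots up to slot $s$ are spent reviewing other items.

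Call a review of the climber *late* if it comes more than four slots after the previous exposure. Each late review is preceded by its own drill slot spent on another item, so there are $o(s)$ late reviews up to slot $s$.

Use Lemma 2 with $p_k=e^{-4/(Uk)}$, and let $u^*$ bound the increments of $H$. By (1), at each review of a climber the bounded variable
$$\Delta H+2u^*\,\mathbf 1\{\text{late}\}$$
has mean at least 1, given the history up to the previous exposure. Fix a small $\varepsilon>0$, and suppose $\Delta n$ items are introduced during the slots $(s,(1+\varepsilon)s]$. At most $\Delta n+1$ items climb during this stretch, and none climbs beyond deck $\alpha\sqrt{(1+\varepsilon)s}+1$. The martingale strong law therefore bounds the number of climber reviews in the stretch by
$$(\Delta n+1)\,\alpha\sqrt{(1+\varepsilon)s}+o(s).$$

Let $Q(s)=\nu\sqrt s-n(s)$ be the shortfall. If no drill slot in the stretch is idle, then $\varepsilon s/4-o(s)$ of them review climbers. So
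$$\Delta n\ge\left(\frac{\varepsilon}{4\alpha\sqrt{1+\varepsilon}}-o(1)\right)\sqrt s\ge\frac{\nu\varepsilon}2\sqrt s$$
for small $\varepsilon$ and large $s$, because $\alpha\nu<1/2$. In this case the shortfall does not increase over the stretch.

If some drill slot is idle, the shortfall there is below 1. At the end of the stretch it is then at most $1+\nu\varepsilon\sqrt s/2$. Induction over consecutive stretches gives $\limsup Q(s)/\sqrt s=O(\varepsilon)$. Since $\varepsilon$ is arbitrary, $n(s)\sim\nu\sqrt s$.

**Step 4: the score.** Let $s$ be the last slot before time $t$, so $s\sim Ut$ almost surely. By (P), the $j$th most recently exposed item was exposed within the last $\lceil4j/3\rceil$ slots. Chernoff bounds and the Borel–Cantelli lemma show that its delay is almost surely at most $4j/(3U)+o(\sqrt s)$, uniformly in $j\le\nu\sqrt s$. Every item except the climber has deck at least $(1-o(1))\alpha\sqrt s$. Consequently, almost surely,
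$$R(t)\ge(1-o(1))\sum_{j\le n(s)}e^{-4j/(3U\alpha\sqrt s)}-1=(1-o(1))\,\nu\sqrt{Ut}\;\frac{1-e^{-\beta}}\beta .$$
Fatou's lemma gives the same asymptotic lower bound for $\mathbb ER(t)$.

Now let $\alpha\nu\uparrow1/2$ and $\beta\uparrow\ln(3/2)$. Since $\nu^2=\frac34U\beta\cdot\alpha\nu$, the coefficient of $U\sqrt t$ tends to $1/\sqrt{24\ln(3/2)}$. This completes the proof of Theorem 2. ∎

### 4.3 The Role of the Demotion Rule

A common version of the Leitner system sends a forgotten item back to deck 1. With the same recall formula, that change rules out sustained growth.

**Proposition 2.** *If every failure returns the item to deck 1, then every policy satisfies $\frac1T\int_0^T\mathbb ER(t)\,\mathrm dt\le U/\theta$ for all $T>0$.*

*Proof.* Let $W(t)=\sum_ik_i(t)e^{-d_i(t)/k_i(t)}$. Between slots, $W'(t)=-R(t)$. An introduction adds 1 to $W$. A review with recall probability $p$ replaces the term $kp$ by one of mean $p(k+1)+(1-p)=kp+1$. Therefore
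$$0\le\mathbb EW(T)\le UT-\int_0^T\mathbb ER(t)\,\mathrm dt.\qquad∎$$

## 5. Conclusion and Open Questions

In the Leitner Queue Network with identical items and unboundedly many decks, dynamic scheduling raises the expected exam score from $O(\log T)$ to $cU\sqrt{T/\theta}-\Theta(T^{1/8})$, and no policy does better. Being prepared for every sufficiently late date costs slightly more than half of this score.

We have not found the exact value of $\gamma$, although our bounds differ by less than $2.3\%$. Item-specific difficulties also remain open. Finally, both of our schedules drill new items in quick succession. They can do so because the memory model of [1] gives the same gain in strength for an immediate recall as for a delayed one. It would be useful to learn how the optimal score changes under a model that rewards spacing directly.
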